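# Nonparametric Irrepresentable Conditions via the Measurement Error Oracle Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Stefanski, Wu and White (2014) motivate their variable selection method with an oracle who adds measurement error to the predictors while losing as little predictive power as possible. Their statistician has a finite budget of error precision, but their oracle does not. We determine which variables the oracle keeps under the same budget, for squared-error loss and important predictors with a density locally bounded below on a convex set.

When the null predictors follow an additive-error regression on the important ones and all moments exist, they can be discarded for every response and every budget exactly when that regression is linear with slopes in the unit $\ell_1$ ball. For a budget on square-root precisions the ball is $\ell_{2/3}$.

For large budgets we allow any dependence under which the conditional law of the null predictors is smooth with bounded moments. The regression function need not be smooth. A precision budget then gives exact selection for every response with a fourth moment if a Fisher information index is below one, and fails for some response if it is above one. A square-root precision budget needs no such condition. For bounded data, a fixed signal and a fixed, sufficiently large budget, global minimizers of a kernel criterion inherit exact selection from $O(\log p)$ observations.

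**Key Words and Phrases:** Comparison of experiments; Fisher information; Irrepresentable condition; Kernel discriminant analysis; LASSO; Measurement error; Model selection.

## 1 Introduction

Treating the addition of measurement error as a budgeted decision problem, we obtain a nonparametric counterpart of the irrepresentable condition for the LASSO. The problem comes from Section 2.2 of Stefanski, Wu and White (2014), hereafter SWW. Their oracle knows the distribution of the data and must contaminate the predictors. It puts all of the error in the null predictors, and so reveals them.

The procedures that SWW build on this idea use parameters $\lambda_j$ satisfying $\sum_j\lambda_j\le\tau$. The error in predictor $j$ has precision $\lambda_j^m$. The choice $m=1$ leads to the LASSO, and $m=2$ is used for their sparse kernel discriminant analysis (SKDA). Under this constraint the oracle's solution is not feasible, since an error-free predictor has infinite cost. Moreover, once the important predictors are contaminated, a null predictor that depends on them becomes useful. We therefore ask: *does an oracle held to the statistician's budget still reveal the important variables?*

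Our answer, for squared-error loss and under the regularity conditions of Section 2.2, has three parts.

1. **Every budget.** For additive-error designs with finite moments, the null predictors can always be discarded if and only if their regressions on the important ones are linear with slopes in the unit $\ell_{2/(m+1)}$ ball (Theorem 1).
2. **Large budgets.** For smoothly dependent designs and $m=1$, selection is governed by the cost of replacing the Fisher information in the null predictors with direct measurements of the important ones. The threshold is sharp, although we do not decide the boundary case. For $m>1$ selection is eventually exact whatever that cost may be (Theorems 2 and 3).
3. **Samples.** Playing the game against the empirical distribution gives a kernel criterion. For bounded data, a fixed signal and a fixed, large budget, its global minimizers select exactly from $O(\log p)$ observations under the same sufficient conditions (Theorem 4).

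SWW evaluate their classification likelihood at the error-free predictors, whereas in the game the error is really added. Their consistency theorem thus concerns a different criterion, and we do not use it.

The game is formulated in Section 2. Additive designs and the connection with the LASSO occupy Section 3. Section 4 opens with related work and contains the main results. Section 5 is a summary, and all proofs are in the Appendix.

## 2 Variable Selection by a Budgeted Oracle

### 2.1 The Game

Partition $X\in\mathbb R^p$ into important and null components $X_{\mathcal I}$ and $X_{\mathcal U}$, both nonempty, with $s=|\mathcal I|$ and $E(Y\mid X)=f(X_{\mathcal I})$. Partition a vector of nonnegative precisions in the same way, $\omega=(\gamma,\mu)$. The contaminated predictors are

$$W_\gamma=D_\gamma^{1/2}X_{\mathcal I}+Z,\qquad V_\mu=D_\mu^{1/2}X_{\mathcal U}+Z',$$

where $Z,Z'$ are standard normal vectors independent of each other and of $(X,Y)$. The increase in mean squared prediction error caused by contamination is

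$$R(\omega)=R(\gamma,\mu)=E\{f(X_{\mathcal I})-E(Y\mid W_\gamma,V_\mu)\}^2 .$$

For a fixed $m\ge1$ and a budget $\tau>0$, the oracle solves

$$\min_\lambda\ R(\lambda^m)\quad\text{subject to}\quad \sum_{j=1}^p\lambda_j=\tau,\qquad \lambda_j\ge0. \tag{1}$$

A solution is called an *optimal allocation*. Its support is the set of selected variables.

**Notes.** **i)** $D_v$ is the diagonal matrix with diagonal $v$, and powers of vectors are componentwise. **ii)** $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|_r$ are the Euclidean, $\ell_1$ and $L^r$ norms, $\preceq$ is the positive semidefinite order, and $\varphi$ is the standard normal density in any dimension. **iii)** Independent measurements with precisions $\omega$ and $\omega'$ are equivalent to one with precision $\omega+\omega'$. Hence $R$ is nonincreasing in each argument. It is also continuous (Section A.1), so optimal allocations exist. **iv)** The predictors may be standardized, but need not be.

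### 2.2 Conditions

**(C1)** $X_{\mathcal I}$ has a density $\pi$ that vanishes outside an open convex set $\Omega$ and is bounded away from zero on compact subsets of $\Omega$.

**(C2)** $Ef(X_{\mathcal I})^4<\infty$, and $f$ is not almost surely equal to a function of fewer than $s$ coordinates.

**(C3)** Given $X_{\mathcal I}=x\in\Omega$, the vector $X_{\mathcal U}$ has a positive density $q_x(u)$ with respect to a fixed $\sigma$-finite measure, and $q_x(u)$ is twice continuously differentiable in $x$. For a constant $K$, all $x\in\Omega$ and all $k\in\mathcal U$,

$$\|\nabla q_x/q_x\|_8\le K,\qquad \|\nabla^2q_x/q_x\|_8\le K,\qquad \|X_k-E_xX_k\|_{16}\le K,$$

where derivatives are in $x$, and the norms and $E_x$ are taken under $q_x$.

We call $f$ *admissible* if it satisfies (C2). Admissible functions may be discontinuous and may contain interactions of any order.

Condition (C3) does not require weak dependence, because $K$ may be large. It holds for nonsingular normal designs, with $K$ determined by $s$ and the extreme eigenvalues of the covariance matrix. It holds when $X_{\mathcal U}=g(X_{\mathcal I})+\xi$, with $\xi$ an independent nonsingular normal vector and $g$ having two bounded continuous derivatives. It also covers conditionally independent binary null predictors whose logits have two bounded continuous derivatives.

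## 3 Additive Designs

### 3.1 Selection at Every Budget

**Theorem 1:** *Assume (C1), let $m\ge1$, and let $X$ have finite moments of all orders. Suppose that $X_{\mathcal U}=g(X_{\mathcal I})+\xi$, with $g$ measurable and $\xi$ independent of $X_{\mathcal I}$. The following are equivalent.*

*(a) For every admissible $f$ and every $\tau>0$, some optimal allocation vanishes on $\mathcal U$.*

*(b) For every $k\in\mathcal U$, $g_k(x)=b_{k0}+b_k^Tx$ almost everywhere on $\Omega$, with*

$$\sum_{j\in\mathcal I}|b_{kj}|^{2/(m+1)}\le1. \tag{2}$$

*If (b) holds with all inequalities strict, then in (a) every optimal allocation vanishes on $\mathcal U$.*

**Notes.** **i)** Under (b), the data from any allocation can be simulated from those of an allocation supported on $\mathcal I$ that costs no more. This is dominance in the sense of Blackwell (1953). It gives (a) for *every* loss function when $Y$ and $X_{\mathcal U}$ are conditionally independent given $X_{\mathcal I}$. **ii)** The counterexamples for Theorems 1 and 2 are bounded functions. After shifting and rescaling they are class probabilities, so both theorems also hold within binary classification.

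### 3.2 Relationship to LASSO

For jointly normal $(X,Y)$ and $m=1$, problem (1) is the population form of the criterion that SWW prove equivalent to the LASSO. In that case (2) is the exact recovery condition of Tropp (2004), in non-strict form. Equivalently, it is the irrepresentable condition of Zhao and Yu (2006) imposed for all sign patterns. Theorem 1 shows that in the game the same condition protects all nonlinear responses, and that no nonlinear additive design offers this protection.

Budgeted measurement has been studied for linear rules. Richman and Mannor (2016) obtain allocations proportional to $|\beta_j|$ and to $|\beta_j|^{2/3}$ in what are here the cases $m=1$ and $m=2$. Liang and Mu (2018) characterize the optimal long-run sampling of linear normal sources by an $\ell_1$ problem.

The exponent in (2) has the same algebraic origin, but we obtain its necessity from responses with interactions of high order. Condition (2) becomes more restrictive as $m$ grows. At large budgets the comparison is reversed.

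## 4 Nonparametric Designs

Guarantees for criteria that weight or contaminate predictors have mostly been obtained under independence or a structured regression function. Hall, Li and Racine (2007) show that cross validation smooths out independent irrelevant regressors. Jordan, Liu and Ruan (2021) obtain exact zeros in kernel feature selection when the noise variables are independent of the signal variables, or weakly dependent on them. Bach (2008) gives irrepresentable-type conditions for sums of kernel components. Rosasco et al. (2013) penalize partial derivatives and prove that no relevant variable is lost.

Wu et al. (2020) and Pad et al. (2025) learn input noise levels in neural networks, and White, Stefanski and Wu (2017) extend selection likelihoods to kernel regression. By a different route, Comminges and Dalalyan (2011) recover the support of a smooth function of a fixed number of variables from $O(\log p)$ observations.

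To our knowledge, no earlier result for a noise allocation criterion gives a sharp condition on the design that covers both general regression functions and nonlinear dependence among predictors.

### 4.1 The Replacement Cost

Regard $X_{\mathcal I}=x$ as a parameter. The Fisher information about $x$ in a direct measurement $W_d$ is $D_d$. Let $J_\mu(x)$ be the Fisher information about $x$ in $V_\mu$, and define

$$\kappa(\mu)=\min\{|d|_1:\ J_\mu(x)\preceq D_d\ \text{ for all }x\in\Omega\},\qquad \rho=\sup_{\mu\ne0}\frac{\kappa(\mu)}{|\mu|_1}. \tag{3}$$

Thus $\kappa(\mu)$ is the least total precision on the important predictors that is everywhere as informative as $V_\mu$. The index $\rho$ is the worst rate of exchange. It does not involve the response.

### 4.2 Selection at Large Budgets

A *side measurement of size* $\epsilon$ is a random vector $V$ that is conditionally independent of $W_\gamma$ given $X_{\mathcal I}$ and has the following properties. Its conditional density $\ell_x$ is positive and twice continuously differentiable in $x$, and under $\ell_x$,

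$$\|\nabla\ell_x/\ell_x\|_4\le\epsilon,\qquad\|\nabla^2\ell_x/\ell_x\|_2\le\epsilon\qquad(x\in\Omega).$$

Write $J_V(x)$ for its Fisher information. The reduction in risk that it brings is

$$G(V)=E\{E(f\mid W_\gamma,V)-E(f\mid W_\gamma)\}^2 .$$

We also set

$$h=\frac1{\min_j\gamma_j},\qquad \delta=\min(1,|\mu|_1),\qquad \bar X=E(X_{\mathcal I}\mid W_\gamma),\qquad \Gamma=\operatorname{Cov}(X_{\mathcal I},f\mid W_\gamma).$$

**Lemma 1:** *Under (C1) and (C3), $V_\mu$ is a side measurement of size $C\delta^{1/2}$, where $C$ depends only on $K$ and $s$. In particular $\rho<\infty$.*

The next lemma is the main tool. It shows that the value of a side measurement is asymptotically determined by its Fisher information, however rough $f$ may be and however unequal the precisions $\gamma_j$.

**Lemma 2:** *Assume (C1) and (C2), and fix $\epsilon_0$. There is a $c>0$ such that $\|\Gamma\|_2\ge ch$ for all small $h$. As $h\to0$,*

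$$G(V)=E\{\Gamma^TJ_V(\bar X)\Gamma\}+o(\epsilon^2\|\Gamma\|_2^2), \tag{4}$$

*uniformly over $\gamma$ and over side measurements of size $\epsilon\le\epsilon_0$.*

The sufficient condition for selection is

$$m>1,\qquad\text{or}\qquad m=1\ \text{ and }\ \rho\le\rho_0<1. \tag{5}$$

In Lemma 3 and Theorem 2(a), constants depend only on $(\pi,f,K,m,\rho_0)$, and in Lemma 3(a) also on $L$. They do not otherwise depend on $p$.

**Lemma 3:** *Assume (C1)–(C3).*

*(a) For each $L<\infty$, $R(\gamma,\mu)$ is bounded below by a positive constant on $\{\min_j\gamma_j\le L\}$.*

*(b) Under (5) there are positive constants $L,c,C$ with the following property. If $\min_j\gamma_j\ge L$ and $\mu\neq0$, there is a $d\ge0$ with $|d|_1\le C\delta$ such that $(\gamma+d,0)$ uses no more budget than $(\gamma,\mu)$, and*

$$R(\gamma+d,0)\le R(\gamma,\mu)-c\,\delta h^2. \tag{6}$$

**Theorem 2:** *Assume (C1) and (C3).*

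*(a) Under (5), for each admissible $f$ there is a $\tau_0$ such that, for $\tau\ge\tau_0$, every optimal allocation has support exactly $\mathcal I$.*

*(b) If $m=1$ and $\rho>1$, there is a smooth, compactly supported, admissible $f$ for which the total precision on $\mathcal U$ in every optimal allocation stays bounded away from zero as $\tau\to\infty$.*

The precision budget is therefore the critical one. When $m=1$, a unit of budget buys the same precision wherever it is spent. When $m>1$, it buys unboundedly more at a predictor that is already measured precisely. The case $m>1$ is a nonparametric analogue of the selection properties of linear bridge estimators (Knight and Fu, 2000; Huang, Horowitz and Ma, 2008).

For a given smooth response we can describe the allocation itself. Put

$$a_j=\|\partial_jf(X_{\mathcal I})\|_2,\qquad v=D_a^{-1}\nabla f(X_{\mathcal I}),\qquad F(\mu)=E\{v^TJ_\mu(X_{\mathcal I})v\},\qquad \rho_f=\sup_{\mu\ne0}\frac{F(\mu)}{|\mu|_1}.$$

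The vector $v$ takes the place of the sign vector of a linear model.

**Theorem 3:** *Assume (C1)–(C3), let $m=1$, and let $\nabla f$ be bounded and Lipschitz on $\Omega$. Let $(\gamma_\tau,\mu_\tau)$ be any optimal allocations. As $\tau\to\infty$, $\mu_\tau$ remains bounded, and*

$$\frac{\gamma_\tau}{\tau}\to\frac a{|a|_1},\qquad F(\mu_\tau)-|\mu_\tau|_1\to\sup_{\mu\ge0}\{F(\mu)-|\mu|_1\}. \tag{7}$$

*If $\rho_f<1$, then $\mu_\tau=0$ for all large $\tau$. If $\rho_f>1$, then $\liminf|\mu_\tau|_1>0$.*

### 4.3 Illustrations

**Proposition 1:** *Assume (C1) and (C3), and let $X_{\mathcal U}=g(X_{\mathcal I})+\xi$, with $g$ continuously differentiable and $\xi$ independent of $X_{\mathcal I}$. Then, for $f$ as in Theorem 3,*

$$\rho=\max_{k\in\mathcal U}\ \min\{|d|_1:\nabla g_k(x)\nabla g_k(x)^T\preceq D_d\text{ for all }x\in\Omega\},\qquad \rho_f=\max_{k\in\mathcal U}E\{v^T\nabla g_k(X_{\mathcal I})\}^2 .$$

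**Linear designs.** Here $\rho=\max_k|b_k|_1^2$. For $f(x)=\beta^Tx$ we get $\rho_f=\max_k\{b_k^T\operatorname{sign}(\beta)\}^2$, and $\rho_f<1$ is the usual irrepresentable condition. If instead the partial derivatives of $f$ are orthogonal in $L^2$, then $\rho_f=\max_k|b_k|^2$. Nonlinearity of the response can thus relax an $\ell_1$ requirement to an $\ell_2$ requirement.

**A soft maximum.** Let $X_{\mathcal I}$ be standard normal. Let the single null predictor be $\theta\log\sum_{j\in\mathcal I}e^{X_j}+\xi$, with $\theta>0$ and $\xi$ normal. Then $\nabla g/\theta$ ranges over the positive probability vectors, so every linearization of the design satisfies the irrepresentable condition when $\theta<1$.

However, a dominating $D_d$ needs $d_j\ge\theta^2$ for every $j$, and this is enough. Hence $\rho=s\theta^2$, and selection with $m=1$ fails for some response as soon as $\theta>s^{-1/2}$. It is not sufficient to check the linear condition at each point.

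**A null predictor with conditional mean zero.** Let $X_1$ and $\xi$ be independent standard normal variables, and let $X_2=\sigma(X_1)\xi$ with $\sigma(x)=2+\sin(Nx)$. Given $X_1=x$, $V_\mu$ is $N\{0,1+\mu\sigma^2(x)\}$, so

$$J_\mu(x)=\frac{2\mu^2\sigma^2(x)\sigma'(x)^2}{\{1+\mu\sigma^2(x)\}^2},\qquad \rho=\tfrac12\sup_x\sigma'(x)^2=\tfrac12N^2 .$$

For $f(x)=x$, the value $F(1)$ grows like $N^2$. For large $N$ and $m=1$, the oracle therefore keeps $X_2$ at all large budgets, although $X_2$ is uncorrelated with every square-integrable function of $X_1$. Since $J_\mu=O(\mu^2)$, replacing the supremum in (3) by a derivative at zero would miss this failure.

In all three illustrations, $m=2$ gives exact selection at large budgets.

### 4.4 Consistency of the Sample Game

Given an i.i.d. sample $(X_i,Y_i)$, $i=1,\dots,n$, define

$$\hat f_\omega(w)=\frac{\sum_iY_i\,\varphi(w-D_\omega^{1/2}X_i)}{\sum_i\varphi(w-D_\omega^{1/2}X_i)},\qquad \hat Q(\omega)=\frac1n\sum_{i=1}^nE_Z\{Y_i-\hat f_\omega(D_\omega^{1/2}X_i+Z)\}^2, \tag{8}$$

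where $Z$ is standard normal in $\mathbb R^p$. For binary $Y$ and $\omega=\lambda^2$, $\hat f_\omega(D_\omega^{1/2}x)$ is the SKDA estimate of the class probability. Criterion (8) scores this estimate by squared error at contaminated predictors. It is exactly the prediction error

$$Q(\omega)=E\operatorname{Var}(Y\mid W_\gamma,V_\mu)=R(\omega)+E(Y-f)^2$$

computed under the empirical distribution.

**Lemma 4:** *Suppose that $|Y|\le1$ and $\max_j|X_j|\le B$, with $B\ge1$. For $T,t>0$, with probability at least $1-e^{-t}$,*

$$\sup_{|\omega|_1\le T}\Big\{|\hat Q-Q|+\max_j\Big|\frac{\partial(\hat Q-Q)}{\partial\omega_j}\Big|\Big\}\le C_B\,e^{B^2T}\Big(\frac{\log p+t}n\Big)^{1/2}.$$

**Theorem 4:** *Assume (C1)–(C3), (5), and the bounds on $X$ and $Y$ in Lemma 4. There are constants $\tau_0$ and $C$, depending only on $(\pi,f,K,m,\rho_0,B)$, with the following property. If $\tau\ge\tau_0$, $t>0$ and*

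$$n\ge C\,\tau^{4m}e^{2B^2\tau^m}(\log p+t),$$

*then with probability at least $1-e^{-t}$ every minimizer of $\hat Q(\lambda^m)$ under the constraints in (1) has support exactly $\mathcal I$.*

**Note.** The zeros are exact, with no thresholding. With these constants and $\tau$ fixed, selection is consistent whenever $\log p=o(n)$. The order $\log p$ cannot be improved. For binary responses and i.i.d. predictors each observation carries at most one bit about the position of $\mathcal I$, and Fano's inequality applies.

## 5 Summary

A finite budget turns the oracle's game into a selection problem with sharp answers. For additive designs, discarding the null predictors at every budget requires linear dependence and condition (2), which is weakest for the precision budget. For smoothly dependent designs and large budgets, the precision budget has the threshold $\rho=1$, while the square-root precision budget has no threshold. The two parameterizations of SWW therefore have complementary strengths.

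The large-budget results concern squared-error loss and do not cover $\rho=1$ in general. Theorem 4 concerns global minimizers of a criterion that need not be convex. Its constant is exponential in $\tau^m$, and $\tau_0$ depends on the unknown distribution. We make no claim about efficient computation or about choosing $\tau$ from the data.

## Appendix: Proofs

### A.1 Two Identities

For a weight $a=a(X,Y)$, let $\Phi_a(w)=E\{a\,\varphi(w-D_\omega^{1/2}X)\}$. Then

$$Ef^2-R(\omega)=\int\Phi_f^2/\Phi_1 . \tag{9}$$

If $f$ is bounded, the integrand is a Lipschitz function of $(\Phi_f,\Phi_1)$, and both are $L^1$-continuous in $\omega$. So $R$ is continuous. This extends to $f\in L^2$, since replacing $f$ by $f_0$ changes $R^{1/2}$ by at most $\|f-f_0\|_2$.

For a compactly supported signed measure $\nu$ we use the standard normal mixture identity, in multi-index notation:

$$\int\frac{\{\int\varphi(w-D_\omega^{1/2}x)\,\nu(dx)\}^2}{\varphi(w)}\,dw=\iint e^{x^TD_\omega x'}\nu(dx)\nu(dx')=\sum_\alpha\frac{\omega^\alpha}{\alpha!}\Big(\int x^\alpha d\nu\Big)^2. \tag{10}$$

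### A.2 Proof of Theorem 1

**Sufficiency.** Given an allocation $\lambda$, set $\lambda'_k=0$ on $\mathcal U$ and

$$\lambda_j'=\lambda_j+\sum_{k\in\mathcal U}|b_{kj}|^{2/(m+1)}\lambda_k\qquad(j\in\mathcal I).$$

By (2), $\lambda'$ costs at most $\tau$. Since $m\ge1$, its precisions satisfy $\gamma_j'\ge\gamma_j+\sum_k|b_{kj}|^{2m/(m+1)}\mu_k$. By Cauchy–Schwarz and (2), $(b_k^Tz)^2\le\sum_j|b_{kj}|^{2m/(m+1)}z_j^2$ for all $z$. Hence

$$D_{\gamma'}\succeq D_\gamma+\sum_k\mu_kb_kb_k^T .$$

The right side is the information matrix of the linear normal experiment consisting of $W_\gamma$ and the variables $\mu_k^{1/2}b_k^Tx+Z'_k$. A linear normal experiment with known covariance can be simulated, without knowing $x$, from one with a larger information matrix (Hansen and Torgersen, 1974).

Simulate this experiment from $W_{\gamma'}$. Then add $\mu_k^{1/2}(b_{k0}+\xi_k')$ to its $k$th null coordinate, where $\xi'$ is an independent copy of $\xi$. The result has the same joint law with $X_{\mathcal I}$ as $(W_\gamma,V_\mu)$. Thus $R(\gamma',0)\le R(\gamma,\mu)$, and (a) follows by monotonicity.

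If the inequalities are strict and $\mu\ne0$, some budget is left over. Spread half of it, and then all of it, equally over $\mathcal I$. We claim that the second step strictly reduces $R$. Couple the two measurements by obtaining the less precise one from the more precise one with added noise. Their joint density is positive on $\mathbb R^{2s}$. Equal risks would force the two posterior means to coincide almost surely, and hence to be constant. Convolution with a normal density is injective, so $f$ would be constant, contrary to (C2). Hence $\lambda$ is not optimal.

**Necessity.** Center $X$, which does not change $R$. Let $f$ be bounded and not almost surely zero, with compact support in $\Omega$ and $Ef=0$. Such an $f$ is admissible, because every line section of $\Omega$ contains an interval outside its support.

When $\mu=0$, Jensen's inequality gives $\Phi_1\ge\varphi\exp(-\frac12\sum_j\gamma_jEX_j^2)$. So (9) and (10) give, as $\tau\to0$ and uniformly over allocations supported on $\mathcal I$,

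$$Ef^2-R\le\{1+o(1)\}\sum_\alpha\frac{\gamma^\alpha}{\alpha!}\{E(fX_{\mathcal I}^\alpha)\}^2. \tag{11}$$

Now give the whole budget to one $k\in\mathcal U$. The Hermite polynomial of degree $N$ satisfies $E\,\mathrm{He}_N(z+Z_k')=z^N$ and $E\,\mathrm{He}_N(Z_k')^2=N!$. Projecting $f$ on $\mathrm{He}_N(\tau^{m/2}X_k+Z_k')$ gives

$$Ef^2-R\ge\{1+o(1)\}\,\tau^{mN}\{E(fX_k^N)\}^2/N! . \tag{12}$$

Suppose $g_k$ is not affine. Then the functional $f\mapsto E(fg_k)$ is not a linear combination of $f\mapsto Ef$ and $f\mapsto E(fX_j)$, $j\in\mathcal I$. So we can choose $f$ with $Ef=0$, $E(fX_{\mathcal I})=0$ and $E(fg_k)\ne0$. The bound (11) is $O(\tau^{2m})$, while (12) with $N=1$ is of order $\tau^m$. Thus (a) fails for small $\tau$.

Suppose next that $g_k$ has slope $b$, with $\beta=\sum_j|b_j|^{2/(m+1)}>1$. Fix a multi-index $\alpha$ of degree $N\ge1$, supported where $b_j\ne0$. Monomials are linearly independent on a ball in $\Omega$. We can therefore choose $f$ with $E(fX_{\mathcal I}^\alpha)=1$ that is orthogonal to all other monomials in $X_{\mathcal I}$ of degree at most $N$. By independence of $\xi$, $E(fX_k^N)=(N!/\alpha!)\,b^\alpha$.

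The maximum of $\gamma^\alpha$ under the budget is $\tau^{mN}\prod_j(\alpha_j/N)^{m\alpha_j}$. As $\tau\to0$, the ratio of the bound (12) to the largest value of the bound (11) thus tends to

$$\frac{N!}{\alpha!}\,b^{2\alpha}\prod_j(\alpha_j/N)^{-m\alpha_j}.$$

Let $N\to\infty$ with $\alpha_j/N\to w_j=|b_j|^{2/(m+1)}/\beta$. By Stirling's formula, the $N$th root of this ratio tends to

$$\prod_{j:\,b_j\ne0}\big(b_j^2/w_j^{m+1}\big)^{w_j}=\beta^{m+1}>1 .$$

For a large fixed $N$, (a) again fails at small $\tau$. ∎

### A.3 Proofs of Lemmas 1–3 and Theorem 2(a)

**Proof of Lemma 1.** The map $x\mapsto q_x$ is $L^1$-continuous by Scheffé's lemma. So are its first two derivatives. Indeed, they are pointwise continuous, and by (C3) the set where either exceeds $Nq_x$ in norm contributes at most $K^2/N$ to its $L^1$ norm. We may therefore differentiate twice under the integral that defines the density $\ell_x$ of $V_\mu$.

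It follows that each entry of $\nabla\ell_x/\ell_x$ or $\nabla^2\ell_x/\ell_x$ equals $E_x(S\mid V_\mu)$, where $S=S(X_{\mathcal U})$ has $E_xS=0$ and $\|S\|_8\le K$. Jensen's inequality settles the case $|\mu|_1\ge1$.

Let $|\mu|_1\le1$ and fix $x$. Up to a shift, $V_\mu=A+Z'$, where $A=D_\mu^{1/2}(X_{\mathcal U}-E_xX_{\mathcal U})$. Minkowski's inequality applied to $|A|^2$ gives $\|A\|_{16}\le K|\mu|_1^{1/2}$. With $(S^*,A^*)$ an independent copy of $(S,A)$,

$$E\{S\varphi(z-A)\}=\tfrac12E\big[(S-S^*)\{\varphi(z-A)-\varphi(z-A^*)\}\big].$$

Apply the inequality $|y-y^*|\le\frac12(y+y^*)|\log(y/y^*)|$ to the two densities and use symmetry. This gives

$$|E(S\mid V_\mu)|\le\tfrac12E\Big[|S-S^*|\,\big|Z'^T(A-A^*)+\tfrac12|A-A^*|^2\big|\ \Big|\ V_\mu\Big].$$

By Hölder's inequality the $L^4$ norm is at most $C|\mu|_1^{1/2}$. Finally, $J_\mu\preceq C\delta I$, so $\kappa(\mu)\le C\delta$. ∎

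**Proof of Lemma 2.** In this proof write $X$ for $X_{\mathcal I}$. Put $\tilde W=X+D_\gamma^{-1/2}Z$, $M(\tilde W)=E(f\mid\tilde W)$ and $\tilde f=f(X)-M(\tilde W)$. For any bounded Lipschitz $f_0$,

$$\|\tilde f\|_4\le2\|f(X)-f_0(\tilde W)\|_4\le2\|f-f_0\|_4+O(h^{1/2}).$$

Such functions are dense in $L^4$, so

$$\|\tilde f\|_4\to0\quad\text{as }h\to0. \tag{13}$$

*Lower bound on $\Gamma$.* By (C2) and convexity of $\Omega$, no distributional derivative $\partial_jf$ vanishes on $\Omega$. Choose $\psi_j\in C_c^\infty(\Omega)$ with $\int f\,\partial_j\psi_j=1$. Differentiating Bayes' formula gives $\partial_jM=\gamma_j\Gamma_j$. Integration by parts in $x$, with $Z$ fixed, now gives

$$1=E\Big\{\tilde f\,\frac{\partial_j\psi_j}{\pi}(X)\Big\}-\gamma_j\,E\Big\{\Gamma_j\frac{\psi_j}{\pi}(X)\Big\}.$$

Both ratios are bounded, by (C1). Hence (13) implies $\gamma_j\|\Gamma_j\|_2\ge c$ for small $h$. Taking the smallest $\gamma_j$ gives $\|\Gamma\|_2\ge ch$.

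*Expansion of $G$.* Condition on $\tilde W$. Let $\langle\cdot\rangle$ denote averaging over independent posterior draws $x,x'$. Their mean $\bar X$ lies in $\Omega$. Set

$$r_x=\ell_x^{1/2},\quad u_x=\ell_x^{1/4},\quad \bar r=\langle\ell_x\rangle^{1/2},\quad\bar u=\langle\ell_x\rangle^{1/4},\quad e^2=\langle\tilde f(x)^2|x-x'|^4\rangle .$$

Norms of $r$, $u$ and related functions are taken over the values of $V$, with respect to Lebesgue measure. The size bounds give

$$\|\nabla r_x\|_2\le\epsilon/2,\qquad\|\nabla^2r_x\|_2\le(\epsilon+\epsilon^2)/2,\qquad\|\nabla u_x\|_4\le\epsilon/4. \tag{14}$$

Observing $V$ changes the posterior mean of $f$ by $\Delta=\langle\tilde fr_x^2\rangle/\bar r^2$, and $G(V)=E\|\Delta\bar r\|_2^2$. Since $\langle\tilde f\rangle=0$,

$$\Delta\bar r=2\langle\tilde fr_x\rangle+\langle\tilde f(r_x-\bar r)^2\rangle/\bar r. \tag{15}$$

Expand $r_x$ about $\bar X$. By (14) and Jensen's inequality, the first term of (15) differs from $2\Gamma^T\nabla r_{\bar X}$ by at most $(\epsilon+\epsilon^2)e/2$ in $L^2$. Also $\|2\Gamma^T\nabla r_{\bar X}\|_2^2=\Gamma^TJ_V(\bar X)\Gamma$.

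For the second term, use $(r_x-\bar r)^2\le2(u_x-\bar u)^2(r_x+\bar r)$ and $\langle(r_x+\bar r)^2\rangle^{1/2}\le2\bar r$. By Cauchy–Schwarz its absolute value is at most

$$4\langle\tilde f(x)^2(u_x-\bar u)^4\rangle^{1/2}\le4\langle\tilde f(x)^2(u_x-u_{x'})^4\rangle^{1/2}.$$

The last step is the triangle inequality, since $\bar u$ is the posterior $L^4$ norm of $u_{x'}$. By (14), the second term of (15) has $L^2$ norm at most $\epsilon^2e/4$.

Now average over $\tilde W$. Unconditionally, each of $x-\tilde W$ and $x'-\tilde W$ is $N(0,D_\gamma^{-1})$. Thus $Ee^2\le Ch^2\|\tilde f\|_4^2$, and

$$\Big|G(V)^{1/2}-\big[E\{\Gamma^TJ_V(\bar X)\Gamma\}\big]^{1/2}\Big|\le C(\epsilon+\epsilon^2)\,h\,\|\tilde f\|_4=o(\epsilon\|\Gamma\|_2).$$

Since $J_V\preceq\epsilon^2I$, this proves (4). ∎

**Proof of Lemma 3.** (a) Suppose $\gamma_j\le L$, and let $e_j$ be the $j$th unit vector. With $\psi_j$ as above, $t^{-1}\int\{f(x+te_j)-f(x)\}\psi_j(x)\,dx\to-1$ as $t\to0$. So there is a positive $t\le1/(L^{1/2}+K)$ for which

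$$I_t=\int\{f(x+te_j)-f(x)\}^2\min\{\pi(x),\pi(x+te_j)\}\,dx>0 .$$

The score of $(W_\gamma,V_\mu)$ in direction $e_j$ has mean absolute value at most $L^{1/2}+K$. The densities of this pair at $x$ and at $x+te_j$ are therefore within $1$ of each other in $L^1$, and their minimum integrates to at least $1/2$.

Write the integral defining $R$ twice, once shifted by $te_j$, and use $(y-z)^2+(y'-z)^2\ge(y-y')^2/2$. This gives $R\ge I_t/8$.

(b) Let $d^0$ attain $\kappa(\mu)$, and put $d=d^0+\eta\delta\mathbf 1$. Here $\eta=(1-\rho_0)/s$ if $m=1$, and $\eta=1$ otherwise. Lemma 1 gives $|d|_1\le C\delta$.

If $m=1$, then $|d|_1\le|\mu|_1$, so the exchange is affordable. If $m>1$, it costs at most $L^{1/m-1}|d|_1\le CL^{1/m-1}\delta$ and releases $\sum_k\mu_k^{1/m}\ge|\mu|_1^{1/m}\ge\delta$. It is then affordable for large $L$.

Both $V_\mu$ and an independent direct measurement $W_d$ are side measurements of size $C\delta^{1/2}$. Their information matrices satisfy $D_d-J_\mu(x)\succeq\eta\delta I$. By Lemma 2,

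$$R(\gamma,\mu)-R(\gamma+d,0)=G(W_d)-G(V_\mu)\ge\{\eta-o(1)\}\,\delta\|\Gamma\|_2^2 .$$

For large $L$ this is at least $c\,\delta h^2$. ∎

**Proof of Theorem 2(a).** By (13), dividing the budget equally over $\mathcal I$ makes $R$ tend to zero as $\tau\to\infty$. Take $L$ from Lemma 3(b). By Lemma 3(a), every optimal allocation has $\min_j\gamma_j>L$ once $\tau$ is large. Then (6) and monotonicity of $R$ force $\mu=0$. ∎

### A.4 Proofs of Theorem 3, Theorem 2(b) and Proposition 1

**Proof of Theorem 3.** Keep the notation of the proof of Lemma 2. We first show that

$$\|\operatorname{Var}(X\mid\tilde W)-D_\gamma^{-1}\|_2=o(h). \tag{16}$$

This is a form of the fact that absolutely continuous laws have full MMSE dimension (Wu and Verdú, 2011). The joint density $\varphi(z)\pi(w-D_\gamma^{-1/2}z)$ of $(Z,\tilde W)$ converges in $L^1$ to $\varphi(z)\pi(w)$. So the total variation distance $\theta$ between the conditional law of $Z$ and $N(0,I)$ tends to zero in mean. For any polynomial $P$,

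$$|E\{P(Z)\mid\tilde W\}-EP(Z)|\le(2\theta)^{1/2}\big[E\{P(Z)^2\mid\tilde W\}+EP(Z)^2\big]^{1/2},$$

which tends to zero in $L^r$ for every finite $r$. Hence $\operatorname{Var}(Z\mid\tilde W)\to I$ in $L^2$, and (16) follows.

Since $\|X-\bar X\|_r=O(h^{1/2})$ for every finite $r$, Taylor expansion of $f$ about $\bar X$ and (16) give

$$\|\Gamma-D_\gamma^{-1}\nabla f(X)\|_2=o(h),\qquad R(\gamma,0)=\sum_ja_j^2/\gamma_j+o(h).$$

Also $J_V=4\int\nabla r\,\nabla r^T$, so by (14) it is Lipschitz with constant $O(\epsilon^2)$. Thus (4) becomes

$$G(V)=E\{\nabla f(X)^TD_\gamma^{-1}J_V(X)D_\gamma^{-1}\nabla f(X)\}+o(\epsilon^2h^2). \tag{17}$$

In particular, $R(\gamma,\mu)=\{1+o(1)\}\sum_ja_j^2/\gamma_j$ uniformly in $\mu$. Optimal allocations have $h\to0$, by Lemma 3(a). On $\{w>0:|w|_1\le1\}$, the function $\sum_ja_j^2/w_j$ has the unique minimizer $a/|a|_1$. Hence $\gamma_\tau/\tau\to a/|a|_1$.

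For any base precision $\gamma$ within a bounded distance of $\gamma_\tau$, (17) now reads

$$(\tau/|a|_1)^2\,G(V)=E\{v^TJ_V(X)v\}+o(\epsilon^2). \tag{18}$$

The main term is $F(\mu)$ for $V_\mu$. It is $|d|_1$ for $W_d$, since $Ev_j^2=1$. For the pair $(W_d,V_\mu)$, which has bounded size when $d$ is bounded, it is the sum of the two. Fix any $j\in\mathcal I$.

By Lemma 1, $F(\mu)\le C_1\delta$ for a constant $C_1$. If $|\mu_\tau|_1>C_1+1$ and $\tau$ is large, then by (18) replacing $\mu_\tau$ with $d=(C_1+1)e_j$ lowers the risk. So $\mu_\tau$ is bounded. If $\rho_f<1$ and $\mu_\tau\ne0$, replacing $\mu_\tau$ with $d=|\mu_\tau|_1e_j$ raises (18) by at least $\{1-\rho_f-o(1)\}|\mu_\tau|_1$. So $\mu_\tau=0$ for large $\tau$.

Finally, fix $\mu$ and take the base $\gamma=\gamma_\tau-|\mu|_1e_j$. The optimal allocation adds $(|\mu|_1e_j,\mu_\tau)$ to this base. Adding $(|\mu_\tau|_1e_j,\mu)$ costs the same. By (18),

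$$|\mu|_1+F(\mu_\tau)\ge|\mu_\tau|_1+F(\mu)-o(1).$$

This proves (7). If $\rho_f>1$, the supremum in (7) is positive, and $F(\mu_\tau)\le C_1|\mu_\tau|_1$ gives $\liminf|\mu_\tau|_1>0$. ∎

**Proof of Theorem 2(b).** The first step is the separation argument familiar from Pietsch factorization (see Tropp, 2009). Choose $\mu$ with $\kappa(\mu)>t=|\mu|_1$. For each $d\ge0$ with $|d|_1=t$, there are $x\in\Omega$ and $z\in\mathbb R^s$ with $z^T\{J_\mu(x)-D_d\}z>0$. By compactness, finitely many pairs $(x_i,z_i)$ suffice. Apply the minimax theorem and absorb the resulting weights into the $z_i$. This gives

$$\sum_iz_i^TJ_\mu(x_i)z_i>t\max_j\sum_iz_{ij}^2 .$$

Discard zero vectors and rescale so that the maximum is one. Add multiples of coordinate vectors, at arbitrary points of $\Omega$, until $\sum_iz_{ij}^2=1$ for every $j$. This cannot decrease the left side.

Since $J_\mu$ is continuous, we may take the $x_i$ distinct. We may then choose $\chi_i\in C_c^\infty(\Omega)$, with small disjoint supports around the $x_i$, such that

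$$E\chi_i^2=2,\qquad \tfrac12\sum_iE\{\chi_i^2\,z_i^TJ_\mu z_i\}>t .$$

Let $f_N(x)=N^{-1}\sum_i\chi_i(x)\sin(Nz_i^Tx)$. Its gradient is $\sum_i\chi_i(x)z_i\cos(Nz_i^Tx)+O(1/N)$. By the Riemann–Lebesgue lemma, as $N\to\infty$,

$$a_j^2\to1,\qquad F(\mu)\to\tfrac12\sum_iE\{\chi_i^2\,z_i^TJ_\mu z_i\}>|\mu|_1 .$$

Hence $\rho_{f_N}>1$ for large $N$, and Theorem 3 applies. ∎

**Proof of Proposition 1.** Given $x$, $V_\mu$ is a shift of $D_\mu^{1/2}\xi+Z'$ by $D_\mu^{1/2}g(x)$. The location score is a conditional expectation of $Z'$, so the location information is at most $I$. This and the Cramér–Rao inequality give

$$J_\mu\preceq\sum_k\mu_k\nabla g_k\nabla g_k^T,\qquad J_{te_k}\succeq\frac{t\,\nabla g_k\nabla g_k^T}{1+t\operatorname{Var}(\xi_k)} .$$

The first relation bounds $\rho$ and $\rho_f$ above by the stated values. The second, as $t\downarrow0$, bounds them below. ∎

### A.5 Proofs of Lemma 4 and Theorem 4

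**Proof of Lemma 4.** Write $W=(W_\gamma,V_\mu)$. Increasing $\omega_j$ by $\eta$ amounts to observing $V=\eta^{1/2}X_j+Z''$, with $Z''$ an independent standard normal variable. Since $X$ and $Y$ are bounded, Bayes' formula gives

$$E(Y\mid W,V)-E(Y\mid W)=\eta^{1/2}V\operatorname{Cov}(Y,X_j\mid W)+O(\eta e^{C|V|}).$$

The right derivative of $Q$ is therefore

$$\frac{\partial Q}{\partial\omega_j}=-E\{\operatorname{Cov}(Y,X_j\mid W)^2\}=-\int\frac{(\Phi_{YX_j}\Phi_1-\Phi_Y\Phi_{X_j})^2}{\Phi_1^3},$$

a version of the derivative formula of Guo et al. (2011). Also $Q=EY^2-\int\Phi_Y^2/\Phi_1$.

Both integrands are homogeneous of degree one and have bounded gradients on the convex cone

$$|\Phi_Y|\le\Phi_1,\qquad|\Phi_{X_j}|\le B\Phi_1,\qquad|\Phi_{YX_j}|\le B\Phi_1 .$$

In particular $Q$ is continuously differentiable. The same statements hold under the empirical distribution $P_n$. The quantity to be bounded is thus at most

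$$|(P_n-P)Y^2|+C_B\max_a\|\hat\Phi_a-\Phi_a\|_1,\qquad a\in\{1,Y,X_j,YX_j:\ j\le p\}.$$

By Cauchy–Schwarz and (10),

$$\|\hat\Phi_a-\Phi_a\|_1^2\le\sum_\alpha\frac{\omega^\alpha}{\alpha!}\{(P_n-P)(aX^\alpha)\}^2 .$$

There are at most $p^N$ monomials of degree $N$. Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-t}$,

$$\{(P_n-P)(Y^iX^\alpha)\}^2\le2B^{2N}\{N\log(2p)+t+\log12\}/n$$

for all $i\in\{0,1,2\}$, all $N\ge0$ and all $\alpha$ of degree $N$. The sum of $\omega^\alpha/\alpha!$ over degree $N$ is $|\omega|_1^N/N!$. Hence, simultaneously for all $|\omega|_1\le T$,

$$\|\hat\Phi_a-\Phi_a\|_1^2\le C_B\frac{\log p+t}n\sum_{N\ge0}(N+1)\frac{(B^2T)^N}{N!}\le C_B\,e^{2B^2T}\,\frac{\log p+t}n .$$

The same event controls $(P_n-P)Y^2$. ∎

**Proof of Theorem 4.** Every allocation costing at most $\tau$ has $|\omega|_1\le\tau^m$. Work on the event of Lemma 4 with $T=\tau^m$, and call the bound there $\zeta$. The sample size condition gives $\zeta\le c'\tau^{-2m}$, where $c'$ can be made as small as we wish by increasing $C$.

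Let $(\gamma,\mu)$ be the precisions of a minimizer of $\hat Q$. Its population risk exceeds the minimum in (1) by at most $2\zeta$. By (13) and Lemma 3(a), for large $\tau_0$ we have $\min_j\gamma_j>L$, with $L$ as in Lemma 3(b). So every important predictor is selected.

Suppose $\mu\ne0$, and take $d$ from Lemma 3(b). The values of $\hat Q-Q$ at $(\gamma,\mu)$ and $(\gamma+d,0)$ differ by at most $C'\zeta\delta$. When $|\mu|_1\le1$, this follows from the derivative bound along the segment joining the two points. When $|\mu|_1>1$, it follows from the bound on $|\hat Q-Q|$. Since $h\ge\tau^{-m}$, (6) gives

$$\hat Q(\gamma+d,0)-\hat Q(\gamma,\mu)\le-(c-C'c')\,\delta\,\tau^{-2m}<0$$

for small $c'$. Spending any remaining budget cannot increase $\hat Q$. This contradicts minimality, so $\mu=0$. ∎
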